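# NO REFERENCE MEASURE MAKES OPTIMAL TRANSPORT VOLUME-OPTIMAL: THE MINIMAX GAP IS $\log d$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal-transport prediction regions are Brenier images of a fixed region under a fixed reference law. They were recently shown to be strictly larger than highest-density regions for most elliptical targets and three standard references. We ask how large the gap can be, and whether any other reference does better. We measure the gap by the $d$-th root of the volume ratio and take the worst case over log-concave targets on $\mathbb R^d$. At every fixed coverage level, the minimax gap is $(1+o(1))\log d$. For the lower bound, we show that every absolutely continuous reference with finite second moment, paired with any Borel region, loses this factor on some log-concave target. For the upper bound, we show that the Gaussian ball never loses more than $\log d+\log\log d+O(1)$, whatever the covariance of the target. Both bounds also hold for Knothe–Rosenblatt maps. For Student-$t$ targets, the gap of the Gaussian ball can be exponential in $d$.

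## 1 INTRODUCTION

A transport-based prediction region requires two choices before any data are seen: a reference law $\mu_U$ on $\mathbb R^d$ and a set $B$ with $\mu_U(B)=1-\alpha$. If $Q$ is the Brenier map from $\mu_U$ to the target $\mu$, then $Q(B)$ has coverage $1-\alpha$. We compare it with the highest-density region (HDR) through

$$\Gamma^{\rm OT}(\mu):=\left(\frac{\operatorname{Vol}Q(B)}{\operatorname{Vol}\mathrm{HDR}_{1-\alpha}}\right)^{1/d}\ge1 .$$

Anonymous (2027) proved that $\Gamma^{\rm OT}>1$ on an interval of levels for most elliptical targets. The reference there is Gaussian, uniform on a ball, or spherical uniform, and the exceptional targets depend on which is used. Their experiments report $-\log\Gamma^{\rm OT}$ and show the gap growing with dimension and anisotropy.

This suggests a design question. Among all pairs $(\mu_U,B)$, which has the smallest worst-case gap, and how large is that gap? We answer it to leading order for the class $\mathrm{LC}_d$ of log-concave targets:

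$$\inf_{(\mu_U,B)}\ \sup_{\mu\in\mathrm{LC}_d}\Gamma^{\rm OT}(\mu)=(1+o(1))\log d .$$

The paper makes three contributions:

- We prove the lower bound for every reference pair, with no symmetry or shape condition on $\mu_U$ or $B$ (Section 3).
- We prove that the Gaussian ball attains it, including the leading constant (Section 4.1).
- We show that heavy tails change the gap of the Gaussian ball from logarithmic to exponential (Section 4.2).

**Related work.** Transport-based quantile regions come from Carlier et al. (2016), Chernozhukov et al. (2017) and Hallin et al. (2021). Thurin et al. (2025) and Kondratyev et al. (2026) conformalize them. Anonymous (2027) reduces their volume by rearranging the reference, and Zhang et al. (2026) do so by learning the ground metric. We know of no published bound on their volume relative to the HDR that is uniform over log-concave targets. Our proofs use the Knothe limit of Carlier et al. (2010), an identity of Gwóźdź (2026), and the slicing theorem of Klartag & Lehec (2025). Appendix A compares the available estimates.

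## 2 PREDICTION REGIONS AND THEIR VOLUME GAP

All statements concern one conditional law $\mu=\mu_{Y|X=x}$, so we drop the covariate. The level $\alpha\in(0,1)$ is fixed. The letter $C$ denotes absolute constants, and $\gamma:=\mathcal N(0,\mathrm I_d)$.

**A1.** *The reference $\mu_U$ has a density and a finite second moment, and $B$ is a Borel set with $\mu_U(B)=1-\alpha$.*

Let $\mu$ have density $f$ and a finite second moment. For an a.e.-invertible transport $T$ from $\mu_U$ to $\mu$, set

$$\mathcal C^T:=\{y: f(y)>0,\ T^{-1}(y)\in B\},\qquad v_\mu:=\inf\{\operatorname{Vol}(A):\mu(A)\ge1-\alpha\}.$$

Thus $v_\mu$ is the HDR volume whenever the HDR exists. The gap of $T$ is $(\operatorname{Vol}(\mathcal C^T)/v_\mu)^{1/d}$. We write $\Gamma^{\rm OT}(\mu)$ for the gap of the Brenier map.

We also need triangular maps. The Rosenblatt transform $F_\mu:\mathbb R^d\to[0,1]^d$ has coordinates

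$$F_{\mu,j}(y):=\mathbb P(Y_j\le y_j\mid Y_1=y_1,\dots,Y_{j-1}=y_{j-1}),\qquad Y\sim\mu .$$

It sends $\mu$ to the uniform law and is a.e. invertible. The Knothe–Rosenblatt map is $F_\mu^{-1}\circ F_{\mu_U}$, and $\Gamma^{\rm KR}(\mu)$ denotes its gap.

**Theorem 1** (Carlier et al., 2010, Theorem 2.1). *Let $\mu_U$ and $\mu$ have densities and finite second moments. As $n\to\infty$, the optimal plans for the costs $\sum_j n^{-j}(u_j-y_j)^2$ converge weakly to the plan of the Knothe–Rosenblatt map.*

Weighting the cost amounts to changing the units of the response. This gives the following comparison, proved in Appendix B.

**Lemma 2.** *Under **A1**, $\Gamma^{\rm KR}(\mu)\le\sup_D\Gamma^{\rm OT}(D_\#\mu)$, where $D$ ranges over positive diagonal matrices.*

## 3 EVERY REFERENCE LOSES A FACTOR $\log d$

**Theorem 3** (Universal lower bound). *There is a sequence $\epsilon_d\to0$, depending only on $\alpha$, such that every pair $(\mu_U,B)$ satisfying **A1** has*

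$$\sup_{\mu\in\mathrm{LC}_d}\Gamma^{\rm OT}(\mu)\ \ge\ \sup_{\mu\in\mathrm{LC}_d}\Gamma^{\rm KR}(\mu)\ \ge\ (1-\epsilon_d)\log d .$$

*The targets can be taken to have log-affine densities on polytopes.*

*Proof outline.* Appendix C contains the full proof.

*(1)* The target is built over a simplex with vertices $0,\dots,L$, where $L=d^{1-o(1)}$. Its other coordinates come in blocks and are uniform on intervals whose width depends on the position in the simplex. Block $i$ has width $1$ at vertices far before $i$, a very large width at vertex $i$, and width $K\approx\log d$ at all later vertices.

*(2)* While block $t$ is integrated out, its large width holds the conditional mass at vertex $t$. Once it is conditioned on, the mass moves to vertex $t+1$. Sequential conditioning therefore reaches the last vertex, where nearly all widths equal $K$. The target itself lives near the first vertices, where nearly all widths are close to $1$.

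*(3)* We tilt the conditioning hyperplanes and shift the intervals at random. The quantile sequences that trigger this drift then spread over almost the whole unit cube, so no set of mass $1-\alpha$ avoids them.

**Remark 4** (Scope). The theorem covers the Gaussian, the uniform ball, the spherical uniform and the uniform cube. It also covers shells and other typical sets in place of balls. A fixed Mahalanobis cost is included, since it amounts to a linear change of the reference. The pair $(\mu_U,B)$ may depend on $d$ and $\alpha$, but not on $\mu$.

## 4 THE GAUSSIAN BALL IS ASYMPTOTICALLY MINIMAX

In this section $\mu_U=\gamma$, and $B$ is the centered ball of mass $1-\alpha$. Its radius satisfies $r_{1-\alpha}^2=(1+o(1))d$.

### 4.1 Log-concave targets

**Theorem 5** (Upper bound). *For all $d\ge d_0(\alpha)$ and all $\mu\in\mathrm{LC}_d$,*

$$\max\{\Gamma^{\rm OT}(\mu),\Gamma^{\rm KR}(\mu)\}\le\log d+\log\log d+C .$$

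*Proof outline.* Appendix D contains the full proof.

*(1)* Write $Q=\nabla\varphi$. The $L^q(\gamma)$ norm of $\partial_{ee}\varphi$ is at most $Cq$ times the standard deviation of $\mu$ in the same direction $e$.

*(2)* Hadamard's inequality and the slicing theorem then bound moments of $\det DQ$, with no dependence on the condition number. It follows that $\mathcal C^Q$ lies, apart from a set of small volume, in $\{f\ge e^{-\tau}\sup f\}$ with $\tau\approx d\log d$.

*(3)* By the Brunn–Minkowski inequality, this level set exceeds the HDR by a factor of at most about $\tau/d$ per dimension.

**Corollary 6** (Minimax gap). *For $\Gamma=\Gamma^{\rm OT}$ and for $\Gamma=\Gamma^{\rm KR}$,*

$$\lim_{d\to\infty}\frac1{\log d}\ \inf_{(\mu_U,B)}\ \sup_{\mu\in\mathrm{LC}_d}\Gamma(\mu)=1,$$

*where the infimum is over pairs satisfying **A1**. The Gaussian ball attains the limit.*

**Remark 7** (What a correction can gain). No region of the same coverage has volume below $v_\mu$. On log-concave targets, any correction of the exact Gaussian Brenier region therefore lowers the normalized log-volume by at most $\log\log d+o(1)$. This includes the rearrangements of Anonymous (2027). By Theorem 3, some targets leave that much room.

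### 4.2 Heavy-tailed targets

Log-concavity cannot be dropped from Theorem 5, even within the elliptical class.

**Proposition 8.** *Fix $\nu>2$. Over Student-$t$ targets with $\nu$ degrees of freedom and diagonal scale matrix,*

$$\sup_\mu\ \log\Gamma^{\rm OT}(\mu)\ge(1-o(1))\frac d{2\nu}.$$

The proof is in Appendix E. The result agrees qualitatively with the rapid growth in $d$ seen in the Student-$t$ experiment of Anonymous (2027, Table 1), although the scale matrices differ.

## 5 CONCLUSION

On log-concave targets, the worst-case volume ratio of the Gaussian Brenier region is $((1+o(1))\log d)^d$. No fixed reference law or region improves the leading term, and the Knothe–Rosenblatt map has the same minimax value. A dimension-free guarantee therefore requires adapting the reference, the cost or a rearrangement to the target.

**Limitations.** The results concern exact transports at a fixed level. The lower bound is asymptotic and needs very large $d$, and we do not determine its second-order term. Its passage from triangular maps to Brenier maps uses ill-conditioned targets, so it does not apply to Brenier maps computed after whitening or with a learned metric.

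## A EXTENDED RELATED WORK

**Growth of Brenier maps.** Colombo & Fathi (2021) prove $\|Q(u)\|\le C(d+\|u\|^2)$ for the Gaussian reference and isotropic log-concave targets. With the slicing theorem this gives $\Gamma^{\rm OT}=O(\sqrt d)$ for those targets. The bound does not transfer to other covariances, because Brenier maps do not commute with linear changes of the target.

**Hessian estimates.** Klartag & Kolesnikov (2015) bound the variance of each log-eigenvalue of $DQ$. Volume can be dominated by sets of exponentially small probability, which variances do not control. Gwóźdź (2026) bounds $\partial_{ee}\varphi$ by a constant times the width of the target's support in direction $e$. Lemma 12 below is an $L^q$ analogue of that bound and allows unbounded support. The corrector $G_t$, identity (5), and the idea of a differential inequality in $t$ come from her paper. Testing against powers of a difference of $\varphi$ follows Kolesnikov (2013).

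## B LOG-CONCAVE FACTS AND STABILITY OF VOLUME

Let $Y$ have a log-concave density $f$ on $\mathbb R^n$ and covariance $\Sigma$. Put $M:=\sup f$ and $S:=\log(M/f)$. We use the following facts; see Brazitikos et al. (2014) for background.

- **(F1)** Linear images and conditional laws of $Y$ are log-concave. When $n=1$, so is the survival function.
- **(F2)** $\mathbb E\,S(Y)\le n$ (Bobkov & Madiman, 2011).
- **(F3)** $\|e^\top(Y-\mathbb EY)\|_q\le Cq\,(e^\top\Sigma e)^{1/2}$ for $q\ge2$ (Borell's lemma).
- **(F4)** $M(\det\Sigma)^{1/2}\le C^n$ (the slicing theorem; Klartag & Lehec, 2025). For $n=1$ it holds with $C=1$.

**Lemma 9** (Lower semicontinuity). *Let $T_n$ and $T$ be a.e.-invertible transports from $\mu_U$ to absolutely continuous laws $\mu_n$ and $\mu$. Suppose that $\mu_n\to\mu$ in total variation and that the associated plans $\pi_n$ converge weakly to $\pi$. Then $\operatorname{Vol}(\mathcal C^T)\le\liminf_n\operatorname{Vol}(\mathcal C^{T_n})$.*

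*Proof.* Approximate $\mathbb 1_B$ in $L^1(\mu_U)$ and $\mathbb 1_{\mathcal C^T}$ in $L^1(\mu)$ by continuous functions with values in $[0,1]$. Since the marginals converge in total variation,

$$\mu_n(\mathcal C^{T_n}\cap\mathcal C^T)=\pi_n(B\times\mathcal C^T)\to\pi(B\times\mathcal C^T)=\mu(\mathcal C^T).$$

Hence $\mu(\mathcal C^T\setminus\mathcal C^{T_n})\to0$. For each $\eta>0$, the volume of $(\mathcal C^T\cap\{f\ge\eta\})\setminus\mathcal C^{T_n}$ therefore tends to $0$. Let $\eta\downarrow0$. □

*Proof of Lemma 2.* Let $D_n:=\operatorname{diag}(n^{-1},\dots,n^{-d})$, and let $Q_n$ be the Brenier map from $\mu_U$ to $(D_n)_\#\mu$. The plan in Theorem 1 maximizes $\int u^\top D_ny\,d\pi$, so it is induced by $T_n:=D_n^{-1}Q_n$. The map $D_n$ multiplies all volumes by the same factor, so the gap of $T_n$ equals $\Gamma^{\rm OT}((D_n)_\#\mu)$. Apply Lemma 9 with $\mu_n=\mu$. □

## C PROOF OF THE LOWER BOUND

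The first inequality of Theorem 3 follows from Lemma 2. For the second, let $E:=\{u\in[0,1]^d:F_{\mu_U}^{-1}(u)\in B\}$. Then $\operatorname{Vol}(E)=1-\alpha$, and the Knothe–Rosenblatt region is $\{f>0,\ F_\mu\in E\}$. We use nothing else about the reference.

Fix $\theta\in(1/2,1)$. Throughout, $d$ is large in terms of $\theta$ and $\alpha$, and all error terms depend only on these two numbers.

### C.1 The targets

Set

$$\ell:=\log d,\qquad\varepsilon:=\ell^{-3},\qquad K:=\theta^2\ell,\qquad K':=(1-\varepsilon)K,$$

$$m:=\lceil\ell^7\rceil,\qquad N:=\lfloor d/\ell^9\rfloor,\qquad L:=\Big\lfloor\frac{d-mN}{m+1}\Big\rfloor .$$

Then $mL=d(1-O(\ell^{-2}))$, $N=O(L/\ell^2)$ and $L\ell=o(d)$. Let

$$H:=\sum_{v=10}^{N-1}\frac1v=\ell-O(\log\ell),\qquad\beta:=\theta H-\frac12 ,$$

and note that $H\le\ell$. For integers $n$, define

$$a(n):=\begin{cases}K,&n<0,\\ \max\{1,(N/(n+10))^\theta\},&n\ge0.\end{cases}$$

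Let $\Delta:=\{\lambda\in[0,\infty)^{L+1}:\sum_{k=0}^L\lambda_k=1\}$, with vertices $e_0,\dots,e_L$. Write $s_t:=\lambda_0+\dots+\lambda_t$ and $s_{-1}:=0$. For $1\le i\le L+N$ and $1\le t\le L$, define

$$w_i(\lambda):=\sum_{k=0}^La(i-k)\lambda_k\ge1,\qquad\Phi_t(\lambda):=-\beta\sum_{k=0}^Lk\lambda_k+\sum_{i=t}^{L+N}\log w_i(\lambda).$$

Each $\Phi_t$ is concave.

Write a point of $\mathbb R^d$, in this order, as

$$y=(\xi_1,z_1,\xi_2,z_2,\dots,\xi_L,z_L,z_{L+1},\dots,z_{L+N}),$$

with $\xi_t\in\mathbb R$ and $z_i=(z_{i,l})_l\in\mathbb R^m$. The last block also absorbs the at most $m$ leftover coordinates. This affects nothing below, because $w_{L+N}\equiv1$.

The targets have parameters $c\in[0,\varepsilon/4]^L$ and $\omega=(\omega_{i,l})$, with $\omega_{i,l}\in[0,1]$. We identify $\xi$ with $\lambda$ through

$$\xi_t=s_{t-1}-c_ts_t,\qquad1\le t\le L .$$

Since $s_L=1$, this is an affine change of the variables $(\lambda_0,\dots,\lambda_{L-1})$ with unit Jacobian. Let $\mu_{c,\omega}$ have density proportional to

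$$\exp\Big(-m\beta\sum_kk\lambda_k\Big)\ \mathbb 1\Big\{\lambda\in\Delta,\ \ -\omega_{i,l}\,w_i(\lambda)\le z_{i,l}\le(1-\omega_{i,l})\,w_i(\lambda)\ \text{ for all }i,l\Big\}.$$

This density is log-affine on a polytope.

### C.2 Drift toward a vertex

Let $\partial_j$ denote the derivative in the direction $e_{t+j}-e_t$.

**Lemma 10.** *Let $1\le t\le L$, and let $\lambda\in\Delta$ satisfy $\lambda_{t-1}+\lambda_t\ge1-\varepsilon$. At $\lambda$:*

*(i) $\partial_j\Phi_t\le-j/4$ for $1\le j\le L-t$;*

*(ii) $|\partial_{-j}\Phi_t|\le2j\ell$ for $1\le j\le t$;*

*(iii) $\partial_{-1}\Phi_t\le-1/3$.*

*Proof.* All sums over $n$ start at $0$. With $v=n+10$, we have $a(n)/a(n+j)\le(1+j/v)^\theta$, and this ratio equals $1$ when $v\ge N$. The hypothesis gives $w_{t+n}\ge(1-\varepsilon)a(n+1)$.

*Step 1: an averaged bound on the widths.* Let $\rho_n:=w_{t+n}/a(n)=\sum_h\lambda_{t+h}\,a(n-h)/a(n)$. For $h\le0$, the ratio $a(n-h)/a(n)$ is at most $1$. For $h\ge1$, splitting at $n=h$ gives

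$$\sum_{n<j}\frac{a(n-h)}{a(n)}\le Kj+\sum_{v=10}^{j+9}\Big(\frac{j+9}v\Big)^\theta\le Kj+\frac{j+9}{1-\theta}\le2\ell j .$$

The indices $h\ge1$ have total weight at most $\varepsilon$, so $\sum_{n<j}\rho_n\le(1+2\varepsilon\ell)j$. Since $1/\rho\ge2-\rho$,

$$\sum_{n<j}\rho_n^{-1}\ge(1-2\varepsilon\ell)j,\qquad1\le j\le L+N-t .\tag{1}$$

*Step 2: two sums.* Put

$$P_j:=\sum_{v=10}^{N-1}\big((1+j/v)^\theta-1\big)\le\theta Hj,\qquad R_j:=\frac{Kj}{a(j)} .$$

We claim that

$$P_j+R_j\le(\theta H+0.1)j=(\beta+0.6)j .\tag{2}$$

Let $j_0:=\lceil N/\ell^4\rceil$. If $j\le j_0$, then $a(j)\ge\ell^2/2$ because $\theta>1/2$. Hence $R_j\le0.1j$.

If $j>j_0$, bound the summand of $P_j$ by $(j/v)^\theta$ for $v\le j_0$ and by $j/v$ otherwise. This gives $P_j\le j\big((1-\theta)^{-1}+4\log\ell\big)$. Moreover $R_j\le Kj$, and $\theta H-K=(\theta-\theta^2)\ell-O(\log\ell)$. This proves (2).

*Step 3: forward derivatives.* We have

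$$\partial_j\Phi_t=-\beta j-\sum_{n<j}\rho_n^{-1}+\sum_{n<j}\frac K{w_{t+n}}+\sum_{n<N}\frac{a(n)-a(n+j)}{w_{t+j+n}} .$$

The second sum is at most $R_j/(1-\varepsilon)$. For the third, use $a(n+j)/a(n+j+1)\le1+1/(v+1)$ and $\sum_{v\ge10}1/(v(v+1))=0.1$. These bound it by $(P_j+0.1j)/(1-\varepsilon)$. By (1) and (2), $\partial_j\Phi_t\le(-0.3+O(\varepsilon\ell))j$, which proves (i).

*Step 4: backward derivatives.* We have

$$\partial_{-j}\Phi_t=\beta j-\sum_{n<N}\frac{a(n)-a(n+j)}{w_{t+n}} .$$

The sum lies between $0$ and $1.2P_j\le1.2j\ell$, which proves (ii).

For $j=1$, the sum equals $\sum_nb(n)/\rho_n$ with $b(n):=1-a(n+1)/a(n)$. The sequence $b$ is nonnegative and nonincreasing, and

$$\sum_nb(n)\ge\sum_{v=10}^{N-1}\frac\theta{v+1}\ge\beta+0.4 .$$

Summation by parts and (1) give $\partial_{-1}\Phi_t\le\beta-(1-2\varepsilon\ell)(\beta+0.4)\le-1/3$. □

### C.3 The laws on the slices

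Let $\delta:=d^{-3}$ and $\mathcal X:=\prod_{t=0}^{L-1}[2t\delta,(2t+1)\delta]$. For $x\in\mathcal X$, put $x_{-1}:=0$ and $x_L:=2L\delta$. Then $0\le x_0\le\dots\le x_L\le d^{-2}$. Define

$$\xi_t^*:=x_{t-1}-c_tx_t,\qquad\Delta_t:=\{\lambda\in\Delta:\xi_k=\xi_k^*\text{ for }1\le k<t\}.$$

For fixed $c$, the map $x\mapsto\xi^*$ is affine with unit Jacobian.

The equations defining $\Delta_t$ read $s_{k-1}-x_{k-1}=c_k(s_k-x_k)$. Solving them gives

$$\lambda_k=(x_k-x_{k-1})+(s_{t-1}-x_{t-1})\,p_k,\qquad0\le k<t,\tag{3}$$

where $p_0+\dots+p_k=\prod_{j=k+1}^{t-1}c_j$. Thus $p$ is a probability vector with $p_{t-1}\ge1-\varepsilon$ and $p_{t-j}\le\varepsilon^{j-1}$. Taking $t=L+1$ shows that $\xi^*$ corresponds to a point of $\Delta$.

For $t\le L$, we use $(s_{t-1},\lambda_{t+1},\dots,\lambda_L)$ as coordinates on $\Delta_t$. By (3), the constraints are

$$\lambda_{t+j}\ge0\quad(j\ge1),\qquad s_{\min}\le s_{t-1}\le1-\sum_{j\ge1}\lambda_{t+j},$$

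for a constant $s_{\min}\in[0,d^{-2}]$.

On $\Delta_t$ we have $s_{t-2}\le\varepsilon/2$. For $t\ge2$, it follows that $w_{t-1}\ge K(1-s_{t-2})\ge K'$. The slices are nested, so

$$w_i\ge K'\quad\text{on }\Delta_t,\qquad\text{for all }i<t .\tag{4}$$

On $\Delta_t$, the width $w_{t-1}$ is an affine function of $s_{t-1}$ alone. Its slope is at least $(1-\varepsilon)a(0)-K>0$.

For $0\le b\le m$, let $\mathbb P_{t,b}$ be the law on $\Delta_t$ with density proportional to $w_{t-1}^{\,b}e^{m\Phi_t}$. For $t=1$ we use only $b=0$. These laws are log-concave and do not depend on $\omega$ or on $c_t,\dots,c_L$.

**Lemma 11.** *For all $c$, $x$ and $1\le t\le L$:*

*(a) $\mathbb P_{t,0}(\lambda_t<1-\varepsilon/8)\le1/d$;*

*(b) under $\mathbb P_{t,0}$, the variable $s_{t-1}-c_ts_t$ has density at most $d/2$;*

*(c) $K'\,\mathbb E_{t,b}[1/w_{t-1}]\le\ell^{-1/2}$ for $t\ge2$ and $0\le b\le m$.*

*Proof. Step 1: later vertices carry little weight.* Let $X_n:=\sum_{j>n}\lambda_{t+j}$. Fix $1\le n\le L-t$. Under $\mathbb P_{t,b}$, condition on $s_{t-1}$ and on $(\lambda_{t+j})_{j>n}$, and suppose that $X_n\le\varepsilon/2$.

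The remaining $n$ coordinates have density proportional to $e^{m\Phi_t}$. Lemma 10 applies at the point where they all vanish. By (i) and concavity, this point is the mode, and the log-density drops from it by at least $\frac m4\sum_{j=1}^nj\lambda_{t+j}$. By (F2), the conditional mean of $\sum_{j=1}^nj\lambda_{t+j}$ is at most $4n/m$. Hence

$$\mathbb E_{t,b}\big[(X_{\lfloor n/2\rfloor}-X_n)\,\mathbb 1\{X_n\le\varepsilon/2\}\big]\le8/m .$$

Start from $n=L-t$, where $X_n=0$, and replace $n$ by $\lfloor n/2\rfloor$ until it reaches $0$. The sum of the integrands along this sequence is at least $\min(X_0,\varepsilon/2)$. So $\mathbb E_{t,b}\min(X_0,\varepsilon/2)=O(\ell/m)$, and

$$\mathbb P_{t,b}(X_0>\ell^{-5})=O(1/\ell).$$

*Step 2: the remaining coordinate.* Now condition on $(\lambda_{t+j})_{j\ge1}$, and suppose that $X_0\le\ell^{-5}$. Then $s_{t-1}$ ranges over $[s_{\min},1-X_0]$, and Lemma 10 applies on this whole interval.

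By (3), the derivative of $\Phi_t$ in $s_{t-1}$ is $\sum_{j\ge1}p_{t-j}\,\partial_{-j}\Phi_t$. By (ii) and (iii), it lies in $[-3\ell,-1/4]$. Since $w_{t-1}$ is increasing, the conditional log-density of $s_{t-1}$ has derivative at least $-3m\ell$ for every $b$. Integrating over an interval of length $1/(3m\ell)$ shows that the density is at most $9m\ell$ on $[s_{\min},1/2]$.

When $b=0$, the log-density also has derivative at most $-m/4$. The density is then at most $9m\ell$ everywhere, and $s_{t-1}-s_{\min}$ exceeds $h$ with probability at most $e^{-mh/4}$.

*Step 3: conclusions.* For (a), Steps 1 and 2 give $\mathbb P_{t,0}(1-\lambda_t>2\ell^{-5})\le1/2$. The survival function of $1-\lambda_t$ is log-concave and equals $1$ at $0$. Its value at $\varepsilon/8$ is therefore at most $2^{-\ell^2/16}\le1/d$.

For (b), note that $s_t=1-X_0$ is fixed by the conditioning in Step 2. Hence $s_{t-1}-c_ts_t$ falls in any interval of length $1/(36m\ell)$ with probability at most $1/4+O(1/\ell)\le1/2$. Its standard deviation is thus at least $1/(102m\ell)$. By (F4) with $n=1$, its density is at most $102m\ell\le d/2$.

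For (c), Steps 1 and 2 give $\mathbb P_{t,b}(s_{t-1}\le\ell^{-9})=O(1/\ell)$. On this event we use $w_{t-1}\ge K'$. Off it, (3) gives $w_{t-1}\ge a(0)\lambda_{t-1}\ge a(0)\ell^{-9}/2$, and $a(0)\ge\sqrt{N/10}$. So $K'\,\mathbb E_{t,b}[1/w_{t-1}]=O(1/\ell)$. □

### C.4 Proof of Theorem 3

*Step 1: the HDR is small.* Under $\mu_{c,\omega}$, the law of $\lambda$ is $\mathbb P_{1,0}$. By Lemma 11(a), the part of the support where $\lambda_1\ge1-\varepsilon$ has mass at least $1-\alpha$. On that part,

$$\sum_i\log w_i\le\sum_k\lambda_k\sum_i\big(a(i-k)-1\big)\le K\sum_kk\lambda_k+\frac N{1-\theta}=O(L/\ell^2),$$

because $\sum_kk\lambda_k\le1+\varepsilon L$. The simplex has volume at most $1$ in the coordinates $\xi$. Hence $v_{\mu_{c,\omega}}^{1/d}\le1+o(1)$, uniformly in $(c,\omega)$.

*Step 2: the Rosenblatt transform on a box.* Consider the points $y$ of the support such that $\xi=\xi^*$ for some $x\in\mathcal X$, and

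$$z_{i,l}\in K'[-\omega_{i,l},1-\omega_{i,l}]\qquad\text{for all }i<L\text{ and all }l.$$

By (4), conditioning on such a coordinate $z_{i,l}$ puts no constraint on $\lambda\in\Delta_{i+1}$. Integrating out a coordinate of block $i$ contributes the factor $w_i(\lambda)$. Therefore:

- given the coordinates preceding $\xi_t$, the law of $\lambda$ is $\mathbb P_{t,0}$;
- for $i<L$, given the coordinates preceding $z_{i,l}$, the law of $\lambda$ is $\mathbb P_{i+1,m-l+1}$.

The coordinates of $F_{\mu_{c,\omega}}(y)$ are thus

$$\begin{aligned}u_t&=\mathbb P_{t,0}\big(s_{t-1}-x_{t-1}\le c_t(s_t-x_t)\big),&&1\le t\le L,\\ u_{i,l}&=\omega_{i,l}+\kappa_{i,l}\,z_{i,l}/K',&&i<L,\\ u_{i,l}&=\omega_{i,l}+z_{i,l}/w_i(\lambda),&&i\ge L.\end{aligned}$$

Here $\kappa_{i,l}:=K'\,\mathbb E_{i+1,m-l+1}[1/w_i]$, which is at most $\eta:=\ell^{-1/2}$ by Lemma 11(c). The numbers $u_t$ and $\kappa_{i,l}$ depend on $(c,x)$ only.

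*Step 3: averaging over $\omega$.* Draw the $\omega_{i,l}$ independently. Each equals $0$ with probability $\eta$, equals $1$ with probability $\eta$, and is otherwise uniform on $[0,1]$.

Take $i<L$ and drop the indices. As $z$ runs through its interval, $u$ runs through the window $[(1-\kappa)\omega,(1-\kappa)\omega+\kappa]$, with $dz=K'\,du/\kappa$. Every $u\in[0,1]$ lies in this window with probability at least $(1-2\eta)\kappa$. The uniform part of $\omega$ gives this for $u\in[\kappa,1-\kappa]$, and the two atoms give it otherwise.

For $i\ge L$, the coordinate $u$ runs through all of $[0,1]$, with $dz\ge du$.

Let $g(u_1,\dots,u_L)$ be the $(d-L)$-dimensional volume of the section of $E$ at $(u_1,\dots,u_L)$. Let $V(c,\omega)$ be the volume of the Knothe–Rosenblatt region of $\mu_{c,\omega}$. By Fubini's theorem,

$$\mathbb E_\omega V(c,\omega)\ge\big((1-2\eta)K'\big)^{m(L-1)}\int_{\mathcal X}g\big(u_1(c,x),\dots,u_L(c,x)\big)\,dx .$$

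*Step 4: averaging over $c$.* Fix $x$. Then $u_t$ depends only on $c_1,\dots,c_t$. As a function of $c_t$, it has three properties:

- It is $d$-Lipschitz, by Lemma 11(b) and $|s_t-x_t|\le1$.
- At $c_t=0$ it is at most $1/d$, by Lemma 11(b) and $x_{t-1}\le d^{-2}$.
- At $c_t=\varepsilon/4$ it is at least $1-1/d$, by Lemma 11(a), because $\lambda_t\ge1-\varepsilon/8$ implies the event defining $u_t$.

Its range therefore contains $I:=[1/d,1-1/d]$. The one-dimensional area formula gives $\int\psi(u_t)\,dc_t\ge d^{-1}\int_I\psi$ for every Borel $\psi\ge0$. Applying this for $t=L,L-1,\dots,1$ yields

$$\int g\big(u_1(c,x),\dots,u_L(c,x)\big)\,dc\ \ge\ d^{-L}\int_{I^L}g\ \ge\ d^{-L}(1-\alpha-2L/d).$$

*Step 5: conclusion.* The set $\mathcal X$ has volume $d^{-3L}$, and the domain of $c$ has volume at most $1$. Hence some $(c,\omega)$ satisfies

$$V(c,\omega)\ge\frac{1-\alpha}2\,d^{-4L}\big((1-2\eta)K'\big)^{m(L-1)} .$$

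Since $L\ell=o(d)$ and $m(L-1)=d(1-O(\ell^{-2}))$, the $d$-th root of the right side is $(1-o(1))K$. With Step 1, this gives

$$\Gamma^{\rm KR}(\mu_{c,\omega})\ge(\theta^2-o(1))\log d,$$

uniformly in $E$. The theorem follows because $\theta<1$ was arbitrary. □

## D PROOF OF THE UPPER BOUND

Call $\mu=e^{-W}dy$ *regular* if $W$ is smooth and $D^2W$ lies between two positive multiples of $\mathrm I_d$. The Brenier potential $\varphi$ from $\gamma$ to a regular $\mu$ is smooth (Cordero-Erausquin & Figalli, 2019). Its Hessian also lies between two positive multiples of $\mathrm I_d$, by the contraction theorem applied in both directions (Caffarelli, 2000; Kolesnikov, 2013). These bounds serve only to justify the calculus below.

**Lemma 12** (Directional moments). *Let $\mu$ be regular with covariance $\Sigma$. For every unit vector $e$ and every $q\ge2$,*

$$\|\partial_{ee}\varphi\|_{L^q(\gamma)}\le Cq\,(e^\top\Sigma e)^{1/2}.$$

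*Proof.* All norms and integrals are taken with respect to $\gamma$. Write $\mathsf H:=D^2\varphi$, $h:=\partial_{ee}\varphi$ and $Z:=\|h\|_q$. Let $Q_t,\mathsf H_t,h_t$ denote $Q,\mathsf H,h$ evaluated at $u+te$. For $t>0$, set

$$G_t(u):=\varphi(u+te)-\varphi(u)-t\,\partial_e\varphi(u),\qquad g(t):=\|G_t\|_q .$$

The function $G_t/t^2$ is bounded above and below by positive constants, and $\nabla G_t$ is bounded.

*Step 1: an energy inequality.* The Monge–Ampère equation reads

$$\log\det\mathsf H=W(Q)-\|u\|^2/2+\text{const}.$$

Let $\mathcal L\psi:=\operatorname{tr}(\mathsf H^{-1}D^2\psi)-\nabla W(Q)^\top\nabla\psi$. The cofactor matrix of $\mathsf H$ is divergence-free, so $\int\chi\,\mathcal L\psi=-\int\nabla\chi^\top\mathsf H^{-1}\nabla\psi$ for compactly supported smooth $\chi$.

Differentiating the equation gives $\mathcal L\,\partial_e\varphi=-e^\top u$. Comparing the equation at $u+te$ and at $u$ then gives

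$$\mathcal LG_t=\mathcal H+\big[W(Q_t)-W(Q)-\nabla W(Q)^\top(Q_t-Q)\big]-t^2/2 ,\tag{5}$$

as in Gwóźdź (2026, Lemma 2.3). Here $\mathcal H:=\sum_i(\varrho_i-1-\log\varrho_i)$, and the $\varrho_i$ are the eigenvalues of $\mathsf H^{-1}\mathsf H_t$.

The bracket is nonnegative by convexity. Multiply (5) by $G_t^q$ and a cutoff, integrate by parts, and remove the cutoff. This yields

$$\int G_t^q\,\mathcal H+q\int G_t^{q-1}\,\nabla G_t^\top\mathsf H^{-1}\nabla G_t\le\frac{t^2}2\,g^q .\tag{6}$$

*Step 2: a differential inequality.* We have $\partial_tG_t=\partial_eG_t+th$ and $\partial_t^2G_t=h_t$. Differentiating $g$, and using the Cauchy–Schwarz inequality for the second derivative, gives

$$g'=g^{1-q}\int G_t^{q-1}(\partial_eG_t+th),\qquad g''\ge g^{1-q}\int G_t^{q-1}h_t .$$

We use two pointwise bounds. The first is $(\partial_eG_t)^2\le h\,\nabla G_t^\top\mathsf H^{-1}\nabla G_t$. The second is $h-h_t\le h\sqrt{2\mathcal H}$. It follows from $h_t\ge h\min_i\varrho_i$ and $(1-\varrho)_+^2\le2(\varrho-1-\log\varrho)$.

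By these bounds, (6), and the Cauchy–Schwarz and Hölder inequalities,

$$\int G_t^{q-1}|\partial_eG_t|\le\Big(\frac{t^2g^q}{2q}\Big)^{1/2}(g^{q-1}Z)^{1/2},\qquad\int G_t^{q-1}(h-h_t)\le(t^2g^q)^{1/2}(g^{q-2}Z^2)^{1/2}.$$

Therefore $g'-tg''\le t\sqrt{gZ/(2q)}+t^2Z$.

*Step 3: integration.* Put $k(t):=g'(t)/t$. Since $g$ is convex and $g(0)=0$, we have $g\le t^2k$. Hence

$$k'\ge-Z-\sqrt{kZ/(2q)} .$$

Dominated convergence gives $k(0+)=Z$, and $k'\ge-2Z$ wherever $k\le Z$. So $k(t)\ge Z(1-2t)$, and $g(1/2)\ge Z/24$.

By convexity, $G_{1/2}\le\frac12\big(\psi(\cdot+e/2)-\psi\big)$, where $\psi:=\partial_e\varphi-\int\partial_e\varphi$. A Gaussian change of measure and the Cauchy–Schwarz inequality give $\|\psi(\cdot+e/2)\|_q\le\exp(1/(8q))\,\|\psi\|_{2q}$. Thus $Z\le25\|\psi\|_{2q}$. Finally, $\psi$ has the law of $e^\top(Y-\mathbb EY)$, so (F3) applies. □

**Lemma 13** (Volume of level sets). *Let $\mu$ be log-concave, and let $A$ be a Borel set with $\mu(A)\ge p>0$. For $\tau>0$ and $\eta\in(0,1]$,*

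$$\operatorname{Vol}\{S\le\tau\}\le b^d\operatorname{Vol}(A),\qquad b:=1+\frac{p^{-1/d}e^{\eta\tau/d}-1}\eta .$$

*Proof.* We may assume $\operatorname{Vol}(A)<\infty$. Put $\rho:=(\operatorname{Vol}\{S\le\tau\}/\operatorname{Vol}A)^{1/d}$ and $A_t:=A\cap\{S\le t\}$.

Since $S$ is convex, $(1-\eta)A_t+\eta\{S\le\tau\}\subseteq\{S\le t+\eta\tau\}$ for $t\ge0$. The Brunn–Minkowski inequality and $\operatorname{Vol}A_t\le\operatorname{Vol}A$ give

$$\operatorname{Vol}\{S\le t+\eta\tau\}\ge(1-\eta+\eta\rho)^d\operatorname{Vol}(A_t).$$

Integrate against $Me^{-t}\,dt$ over $t\ge0$. The left side gives at most $e^{\eta\tau}$. The right side gives $(1-\eta+\eta\rho)^d\mu(A)$. Solving for $\rho$ proves the claim. □

*Proof of Theorem 5.* Let $p:=(1-\alpha)/2$, and take $d$ large enough that $r_{1-\alpha}^2\le2d$.

*Step 1: a moment bound.* Suppose first that $\mu$ is regular. Let $s:=1+\log d$, and let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\Sigma$. Hadamard's and Hölder's inequalities, Lemma 12 and (F4) give

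$$M\,\|\det\mathsf H\|_{L^s(\gamma)}\le M\prod_{i=1}^d\|\partial_{e_ie_i}\varphi\|_{L^{sd}(\gamma)}\le(Csd)^d .$$

The Monge–Ampère equation says that $e^{S(Q(u))}=(2\pi)^{d/2}e^{\|u\|^2/2}M\det\mathsf H(u)$. Integrating its $s$-th power over $B$ gives

$$\int_{\mathcal C^Q}e^{sS}\,d\mu\le(C_1sd)^{sd}$$

for an absolute constant $C_1\ge1$.

*Step 2: splitting the region.* Set $\tau:=\frac s{s-1}\,d\log(C_1sd)$, so that $\tau/d\le\log d+\log\log d+C$. Let $A$ be any Borel set with $\mu(A)\ge p$. Then

$$\operatorname{Vol}(\mathcal C^Q\cap\{S>\tau\})=\frac1M\int_{\mathcal C^Q\cap\{S>\tau\}}e^S\,d\mu\le\frac{(C_1sd)^{sd}\,e^{-(s-1)\tau}}M=\frac1M\le\frac{\operatorname{Vol}A}p .$$

Apply Lemma 13 with $\eta=d^{-1/2}$. Then $b=1+\tau/d+o(1)$ and $b^d\ge1/p$, so $\operatorname{Vol}(\mathcal C^Q)\le2b^d\operatorname{Vol}(A)$. For $d\ge d_0(\alpha)$, this gives

$$\operatorname{Vol}(\mathcal C^Q)^{1/d}\le(\log d+\log\log d+C)\operatorname{Vol}(A)^{1/d}.\tag{7}$$

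*Step 3: general targets.* For $\mu\in\mathrm{LC}_d$, let $\mu_n$ have density proportional to

$$\big(f*\mathcal N(0,\mathrm I_d/n)\big)(y)\,e^{-\|y\|^2/(2n)}.$$

These laws are regular, converge to $\mu$ in total variation, and have bounded second moments. By stability and uniqueness of optimal plans (Villani, 2009, Theorem 5.20), their Brenier plans converge weakly to that of $\mu$.

If $\mu(A)\ge1-\alpha$, then $\mu_n(A)\ge p$ for large $n$. Lemma 9 therefore transfers (7) to $\mu$. Taking the infimum over $A$ bounds $\Gamma^{\rm OT}(\mu)$. Lemma 2 gives the same bound for $\Gamma^{\rm KR}(\mu)$. □

## E THE STUDENT-$t$ CASE

*Proof of Proposition 8.* By Lemma 2, it suffices to bound $\Gamma^{\rm KR}(\mu)$ for the spherical Student-$t$ law $\mu$. Given $y_1,\dots,y_{j-1}$, the coordinate $Y_j$ is a $t_{\nu+j-1}$ variable multiplied by

$$\Big(\frac{\nu+y_1^2+\dots+y_{j-1}^2}{\nu+j-1}\Big)^{1/2}.$$

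Fix $\eta\in(0,1/3)$, and define $R$ by $\log R=(1-5\eta^2)d/(2\nu)$. Consider the box

$$R\le y_1\le2R,\qquad|y_j|\le\eta R/\sqrt{\nu+d}\quad(j\ge2).$$

Let $u$ be the Knothe–Rosenblatt preimage of a point of this box. Standard $t$ densities are bounded by $(2\pi)^{-1/2}$. Hence $|F_{\mu,j}(y)-1/2|\le\eta/\sqrt{2\pi}$ for $j\ge2$, which gives $|u_j|\le2\eta$. The tail bound $\mathbb P(Y_1>2R)\ge c_\nu R^{-\nu}$ gives $u_1^2\le2\nu\log R+O(1)$.

Therefore $\|u\|^2\le(1-\eta^2)d+O(1)\le r_{1-\alpha}^2$ for large $d$, and the region contains the box. The $d$-th root of the volume of the box is at least $\eta R/\sqrt{\nu+d}$.

By Markov's inequality, a ball of radius $O(\sqrt d)$ has $\mu$-mass at least $1-\alpha$, so $v_\mu^{1/d}=O(1)$. Thus $\log\Gamma^{\rm KR}(\mu)\ge(1-5\eta^2-o(1))\,d/(2\nu)$. Let $\eta\downarrow0$. □
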